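# Approximate formulations for 0-1 knapsack sets by rounding partial sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock proved that for each fixed $0<\epsilon\le 1$, a 0-1 knapsack set has a polynomial-size extended formulation that approximates every nonnegative linear objective within a factor $1-\epsilon$. We give a short, self-contained proof. It keeps his disjunction on the largest items, and replaces the analysis of extreme points by one explicit rounding of partial sums. For $n$ items, the formulation has $O(n^{\lceil 1/\epsilon\rceil})$ variables and constraints.

**Keywords:** Integer Programming, Extended Formulations, Randomized Rounding.

## 1 Introduction

Given nonnegative numbers $a_0,a_1,\dots,a_n$, write $a=(a_1,\dots,a_n)$ and let

$$\mathcal F=\left\{x\in\{0,1\}^n \,:\, a^Tx\le a_0\right\}$$

be the corresponding knapsack set. This note proves the following form of a theorem of Bienstock [2].

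**Theorem 1.1** *For each $0<\epsilon\le 1$ there is a linear system $Ax+A'x'\le b$, with $O(n^{\lceil 1/\epsilon\rceil})$ variables and constraints, whose projection $Q$ onto the $x$ variables satisfies*

$$\mathcal F\subseteq Q\qquad\text{and}\qquad (1-\epsilon)\,Q\subseteq \operatorname{conv}(\mathcal F).$$

*In particular, for every $w\in R^n_+$,*

$$\max\{w^Tx : x\in\mathcal F\}\;\ge\;(1-\epsilon)\max\{w^Tx : x\in Q\}.$$

The constant in the size bound is absolute. The statement in [2] allows $O(\epsilon^{-1}n^{1+\lceil 1/\epsilon\rceil})$ variables and $O(\epsilon^{-1}n^{2+\lceil 1/\epsilon\rceil})$ constraints, so it follows from Theorem 1.1. The saving in size is incidental: we fix one item fewer and count more tightly. Our contribution is the proof of the approximation guarantee.

### 1.1 Motivation

Van Vyve and Wolsey [12] asked whether a knapsack set has a small linear relaxation that is nearly exact for all objectives at once. Bienstock's theorem provides one for each fixed $\epsilon$. Neither the auxiliary variables nor the approximation can be dropped. Approximate formulations in the original space may need superpolynomially many inequalities [5], and so may exact extended formulations [9].

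We know two earlier proofs that give such a linear formulation independently of the objective. Both fix the largest items of a solution and relax the others. To analyze the result, both choose an objective $w$, pass to an optimal extreme point, and use the fact that it has few fractional coordinates.

- Bienstock [2] compares the fractional item with the least profitable fixed item, exchanges their roles if necessary, rounds down, and bounds the profit lost.
- Pritchard [10, Section 4], who allows any fixed number of rows, rounds up, restores feasibility by deleting large items of small profit, and bounds the profit lost.

The proof below uses no objective, no extreme points, and no exchange or deletion step. One formula rounds an arbitrary point of a term of the disjunction. Its output is always feasible, and its mean is exactly $1-\epsilon$ times that point, so there is no loss to estimate.

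The ingredients are classical. The formula is Madow's systematic sampling [8]. Rounding along a list sorted by size underlies linear grouping [7], its fractional variant [6], and the rounding of Shmoys and Tardos [11]. The fact that taking the floor of a large number has small relative cost is familiar from Gomory cuts; see for example [4]. We have not seen these ideas combined to prove Theorem 1.1.

### 1.2 The disjunctive procedure

As in [2, 10], we use Balas's description [1] of the convex hull of a union of polytopes. Each polytope, or *term*, receives its own copy of $x$ and a multiplier that scales its right-hand sides. The copies add up to $x$, and the multipliers add up to 1. The little that we need about this procedure is verified below.

## 2 The construction

Number the items so that $a_1\ge a_2\ge\dots\ge a_n$, and put $h=\lceil 1/\epsilon\rceil-1$.

A point of $[0,1]^n$ is a 0-1 vector exactly when all its partial sums $x_1+\dots+x_j$ are integers. We impose this requirement only on partial sums smaller than $h$. The reason is that a partial sum which is an integer, or at least $h$, can be multiplied by $1-\epsilon$ and then rounded up without exceeding its original value. Since the items are sorted, a vector with smaller partial sums weighs no more.

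To turn this into a disjunction, define the *head* of a 0-1 vector to be its shortest initial segment containing $h$ ones, or the whole vector if it has fewer than $h$ ones. Let $\mathcal H$ be the set of heads of points of $\mathcal F$, and let $|p|$ denote the length of a head $p$. The term for $p$ consists of the points of the usual linear relaxation that begin with $p$.

### 2.1 Formal description

For each $p\in\mathcal H$, introduce a scalar $\lambda^p$ and a vector $x^p\in R^n$, subject to

$$0\le x^p_j\le\lambda^p\quad(1\le j\le n),\qquad a^Tx^p\le a_0\lambda^p,\qquad x^p_j=p_j\lambda^p\quad(1\le j\le |p|). \tag{1}$$

These variables are linked by

$$x=\sum_{p\in\mathcal H}x^p,\qquad \sum_{p\in\mathcal H}\lambda^p=1. \tag{2}$$

Let $Q$ be the projection of (1)-(2) onto the $x$ variables.

**Lemma 2.1** *System (1)-(2) has $O(n^{\lceil 1/\epsilon\rceil})$ variables and constraints.*

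*Proof.* A head is determined by the positions of its ones, and it has at most $h$ of them. Hence $|\mathcal H|\le\sum_{i=0}^h n^i/i!\le e\,n^h$. Each head contributes $O(n)$ variables and constraints, and so does (2). ■

**Lemma 2.2** $\mathcal F\subseteq Q$.

*Proof.* If $x\in\mathcal F$ has head $p$, take $\lambda^p=1$ and $x^p=x$, and set all other auxiliary variables to zero. ■

**Lemma 2.3** *Let $y\in[0,1]^n$ satisfy $a^Ty\le a_0$. Suppose that each partial sum $Y_j=y_1+\dots+y_j$ is an integer or is at least $h$. Then $(1-\epsilon)y\in\operatorname{conv}(\mathcal F)$.*

*Proof.* For every $j$,

$$(1-\epsilon)Y_j\le\lfloor Y_j\rfloor. \tag{3}$$

This is clear if $Y_j$ is an integer. Otherwise $\lfloor Y_j\rfloor+1\ge h+1\ge 1/\epsilon$, and so $(1-\epsilon)Y_j\le(1-\epsilon)(\lfloor Y_j\rfloor+1)\le\lfloor Y_j\rfloor$.

Choose $u$ uniformly in $[0,1)$, put $Z_0=Y_0=0$, and define

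$$Z_j=\lfloor(1-\epsilon)Y_j+u\rfloor,\qquad z_j=Z_j-Z_{j-1}\qquad(1\le j\le n).$$

Since $0\le Y_j-Y_{j-1}\le1$, the vector $z$ is 0-1. Since $E\lfloor t+u\rfloor=t$ for every real $t$, its mean is $(1-\epsilon)y$. By (3) we have $Z_j\le Y_j$, so summation by parts, with $a_{n+1}=0$, gives

$$a^Tz=\sum_{j=1}^n(a_j-a_{j+1})Z_j\;\le\;\sum_{j=1}^n(a_j-a_{j+1})Y_j=a^Ty\le a_0. \tag{4}$$

Thus $(1-\epsilon)y$ is the mean of a random point of $\mathcal F$. ■

*Proof of Theorem 1.1.* By Lemmas 2.1 and 2.2, it remains to show that $(1-\epsilon)x\in\operatorname{conv}(\mathcal F)$ for every solution of (1)-(2). If $\lambda^p=0$ then $x^p=0$, so $x$ is a convex combination of the points $y=x^p/\lambda^p$ with $\lambda^p>0$.

By (1), each such $y$ lies in $[0,1]^n$, satisfies $a^Ty\le a_0$, and begins with $p$. Its first $|p|$ partial sums are therefore integers. Any later partial sum is at least $h$, because a head shorter than $n$ contains $h$ ones. Lemma 2.3 thus applies to each $y$, and the claim follows by convexity. ■

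## 3 Conclusion

The random vector $z$ in Lemma 2.3 depends on the coefficients $a_j$ only through their order. Consider $m$ knapsack rows with nonnegative data whose coefficients are all nonincreasing in one common order of the items. These are the totally-ordered multiple knapsack sets of [3]. Let $\mathcal F$ be their common 0-1 solution set, and put all $m$ rows into (1). Then (4) holds for each row, so both inclusions of Theorem 1.1 remain true, with $O(n^{\lceil1/\epsilon\rceil})$ variables and $O((n+m)\,n^{\lceil1/\epsilon\rceil-1})$ constraints. The exponent does not depend on $m$. Our argument does not cover rows without a common order, for which Pritchard [10] obtains size $m\,n^{O(m^2/\epsilon)}$.

When $1/\epsilon$ is an integer, the factor $1-\epsilon$ is best possible for system (1)-(2). Take $n=h+1$, $a=w=(1,\dots,1)$ and $a_0=h+\theta$ with $0<\theta<1$. The integer optimum is $h$, while $(1,\dots,1,\theta)\in Q$. As $\theta\to1$, the ratio $h/(h+\theta)$ tends to $1-\epsilon$.

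Because it enumerates heads, the construction does not answer the stronger question of [12], which asks for size polynomial in both $n$ and $1/\epsilon$.
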